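# A Sharp Threshold for False Communities under Ricci Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Community detection by Ricci flow treats a community as a positively curved region, which the flow should keep in one piece. On manifolds, sphere theorems provide this guarantee. We ask whether the discrete flow of Ni, Lin, Luo and Gao has a sphere theorem. On random networks of edge density $q$, the answer changes at $q=2/(p+2)$, where $p$ is the exponent in the flow's mass distributions. Below this density, every nearly constant metric returns to a constant one, up to sampling noise, and stays there. Above it, a perturbation of size $n^{-1/2+c}$ splits the network in two within $O(\log n)$ iterations. This happens even for unweighted graphs drawn from the null model of modularity. With the default parameters the threshold is $1/2$, and a clique has exponentially many stable splittings, each reachable from arbitrarily near the constant metric.

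## 1 Introduction

Many networks consist of groups of nodes that are linked more often to each other than to the rest. A method for finding such communities has two duties: it should separate different groups, and it should leave a single group intact. The second duty is usually tested on random graphs with no communities, and well-known methods can fail this test [1, 2].

Ni, Lin, Luo and Gao [3] proposed a geometric method, modeled on the decomposition of 3-manifolds by Ricci flow [4, 5]. Edge lengths evolve according to Ollivier's curvature [6], and long edges are then cut. They prove that the flow separates the cliques in a symmetric family of graphs. They also suggest running the flow again after cutting, to look for smaller communities.

The second duty has a geometric counterpart too. Hamilton's sphere theorem [4] says that a positively curved 3-manifold becomes round under the normalized flow and never develops a neck. We ask the same question for networks. *If a graph is homogeneous and positively curved, does the normalized flow make it round, or does it pinch a neck that was not there?*

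### 1.1 Our Contribution

The flow of [3] weights a neighbor at distance $d$ by $\exp(-d^p)$, and its experiments favor $p=2$ or $3$ over the uniform choice $p=0$. We show that this exponent decides the question, through the critical density
$$q_c=\frac{2}{p+2}.$$

- **Cliques split.** For every $p>0$, each bipartition of a complete graph is the limit of flows that start arbitrarily near the constant metric. For $p=2$ these limits have open basins (Theorem 4.1; both sides need at least two nodes).
- **Below $q_c$ there is a sphere theorem.** It holds for all time and for all nearly constant initial metrics at once. It also tolerates adversarial edits of the graph (Theorem 4.2).
- **Above $q_c$ there are false communities.** A degree imbalance barely larger than sampling noise becomes an almost complete separation. For $p>1$ the separation is permanent (Theorem 4.3).

The main difficulty is that, after one iteration, the transport costs depend on the whole random graph. We overcome it with a concentration estimate that holds for all cost functions simultaneously.

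### 1.2 Related Work

Tian, Lubberts and Weber [7] revisit the symmetric family of [3]. Bai, Lin, Lu, Wang and Yau [8] prove existence and uniqueness for a continuous-time flow, with convergence results on paths and stars. Bai, Hua, Lin and Liu [9] treat trees. Li and Münch [10] prove convergence to constant curvature, after surgery, when the random walk does not depend on the metric. This corresponds to $p=0$, and their argument uses a monotonicity that is not available for $p>0$. Laloux and Srinivasan [11] study neckpinches in a positively curved financial network.

On random graphs, the curvature of the constant metric was computed by Lin, Lu and Yau [12]. The closest work to ours is by Kotharkar [13], who shows that a curvature reweighting of the stochastic block model follows a two-weight recursion. There the number of iterations is fixed and transport costs are frozen at the unweighted distance. We also compare with a block recursion, but we let the costs evolve and control all times. To our knowledge, the stability of the constant metric on random graphs has not been determined before.

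Two ideas from other fields are relevant. Our concentration estimate uses the matching covers of Goel, Kapralov and Khanna [14], in the form given by Assadi, Behnezhad, Khanna and Li [15]. The instability resembles the CONCOR procedure [16], in which repeated comparison of the rows of a matrix typically produces a bipartition.

## 2 Classical Sphere Theorems and Ollivier's Curvature

On a closed 3-manifold of positive Ricci curvature, the normalized Ricci flow converges to a metric of constant curvature [4]. In higher dimensions, the same holds for metrics sufficiently close to a round sphere [17]. We test this weaker, local statement on networks.

Given probability measures $m_x$ on a metric space, Ollivier's curvature is
$$\kappa_{xy}=1-\frac{W(m_x,m_y)}{d(x,y)},$$
where $W$ is the Wasserstein distance. Recall that $W(m_x,m_y)$ is the least cost of moving the positive part of $m_x-m_y$ to its negative part.

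## 3 The Discrete Flow and Its Critical Density

A *metric* on a connected graph $G=(V,E)$ will mean a positive edge weight $w$ with mean $1$ for which every edge is a shortest path. We write $d$ for the path distance, $N_x$ for the neighborhood of $x$, and $\operatorname{osc}w=\max w-\min w$.

Fix $\alpha\in[0,1)$, $p\ge0$ and a step size $\varepsilon\in(0,1]$. Put $\beta=1-\alpha$ and $\gamma(s)=e^{-s^p}$, and define
$$\nu_x(z)=\frac{\gamma(w_{xz})}{\sum_{v\in N_x}\gamma(w_{xv})}\quad(z\in N_x),\qquad m_x=\alpha\mathbf 1_x+\beta\nu_x .$$
One iteration of Algorithm 1 of [3] has three parts.

1. Set $\hat w_{xy}=(1-\varepsilon\kappa_{xy})w_{xy}=(1-\varepsilon)w_{xy}+\varepsilon W(m_x,m_y)$ on every edge.
2. Replace each $\hat w_{xy}$ by the corresponding shortest-path distance.
3. Divide by the mean edge weight.

We study the iterates $w^{(t)}$, without surgery or a stopping tolerance. The default parameters of [3] are $\alpha=1/2$ and $p=2$.

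For a density $q$, set
$$\tau=\varepsilon\beta,\qquad \lambda=1-\tau q,\qquad \rho=\frac{1-\tau}{\lambda},\qquad \mu=\rho+\frac{\tau pq}{2\lambda}=1+\frac\tau\lambda\Big(\frac q{q_c}-1\Big).$$

To see where $q_c$ comes from, divide a large random graph into two fixed halves. Give weight $a$ to the *inner* edges, which lie within a half, and weight $b\ge a$ to the *cross* edges. We show in Section E that, as $n\to\infty$, one iteration sends the contrast $\Psi=(b-a)/a$ to
$$\Psi'=\Psi+\frac\tau\lambda\big[\theta(\Psi+q)-(1-q)\Psi\big],\qquad \theta=\tanh\frac{b^p-a^p}2. \tag{1}$$
Two effects compete. The private neighbors of $x$ and $y$ can be matched along short edges whatever the type of $xy$, and this erases contrast. The common neighbors receive different masses when $x$ and $y$ lie in different halves, and this creates contrast. For small $\Psi$ the net result is $\Psi'\approx\mu\Psi$. Most of our work goes into showing that no other perturbation is more dangerous.

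## 4 Results

### 4.1 Model Networks

We use the complete graph $K_n$, the Erdős–Rényi graph $G(n,q)$, and a Chung–Lu graph [18] denoted $CL(n,q,\delta)$. For the last, $n$ is even, $V$ is divided into halves $V_1,V_2$, and nodes of $V_i$ and $V_j$ are joined independently with probability
$$q_{ij}=q\,r_ir_j,\qquad r_1=1+\delta,\quad r_2=1-\delta .$$
These probabilities factorize, so this is the null model against which modularity is measured. The halves differ in degree but are not communities. Note that $CL(n,q,0)=G(n,q)$.

Throughout, $q$ is fixed, and "with high probability" refers to $n\to\infty$.

### 4.2 Theoretical Results

**Theorem 4.1 (cliques).** *Let $\alpha\ge1/2$ and $p>0$. Divide the nodes of $K_n$ into sets of sizes $n_1,n_2\ge2$. Let $w^{\rm cut}$ equal $0$ on inner edges and $L=\binom n2/(n_1n_2)$ on cross edges.*

1. *For every $h>0$, the flow from the metric proportional to $1$ on inner edges and $1+h$ on cross edges converges to $w^{\rm cut}$.*
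2. *If $p=2$, the set of metrics whose flow converges to $w^{\rm cut}$ is open.*

With the default parameters, the constant metric on $K_n$ therefore lies on the boundary of $2^{n-1}-n-1$ disjoint open basins.

**Theorem 4.2 (sphere theorem).** *Let $0<q<q_c$. There are $\eta_0,C>0$ and $\Lambda<1$ such that, with high probability, $G_0\sim G(n,q)$ has the following property. Let $0\le\delta\le\eta_0$, and let $G$ be any graph obtained from $G_0$ by adding or deleting at most $\delta n$ edges at each node. Then every metric on $G$ with $\operatorname{osc}w^{(0)}\le\eta_0$ satisfies*
$$\operatorname{osc}w^{(t)}\le C\Big(\Lambda^t\operatorname{osc}w^{(0)}+\delta+\sqrt{\tfrac{\log n}{n}}\Big)\qquad\text{for all }t\ge0 .$$

**Theorem 4.3 (false communities).** *Let $q_c<q<1$ and $c>0$. Let $\delta,h\ge0$ tend to $0$, with $\delta+h\ge n^{-1/2+c}$. Start the flow on $CL(n,q,\delta)$ from the metric proportional to $1$ on inner edges and $1+h$ on cross edges.*

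1. *For each fixed $s>0$, with high probability there is a time $t=O(\log n)$ at which all inner weights are at most $s$ and all cross weights are at least $2-s$.*
2. *If $p>1$, there is a constant $C$ such that, with high probability and for all $t\ge C\log n$, the inner weights are at most $C\sqrt{\log n/n}$ and the cross weights are $2+o(1)$.*

The proofs are in the Supplementary Materials.

The case $\delta=0$ of Theorem 4.3 shows that the threshold in Theorem 4.2 is sharp. The case $h=0$ concerns the usual input, an unweighted graph. For example, run the default flow on $CL(n,q,n^{-1/3})$, which can be coupled with $G(n,q)$ so that $o(n)$ edges differ at each node. If $q<1/2$, all weights remain $1+o(1)$ forever. If $q>1/2$, every fixed cutoff in $(0,2)$ eventually returns $V_1$ and $V_2$, although this partition has modularity $o(1)$.

For unweighted graphs, the exponent $1/2$ in part 2 cannot be improved. If $\delta=o(n^{-1/2})$, exchanging a node of $V_1$ with a node of $V_2$ changes the law of the graph by relative entropy $O(n\delta^2)=o(1)$. No procedure can then identify the halves with high probability.

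## 5 Conclusion

The exponent that sharpens the contrast between communities can also create contrast inside one. On dense random networks this begins at density $2/(p+2)$, so the most tightly knit groups are the ones at risk. When the flow is rerun on a dense community, a wide gap in the edge weights is not by itself evidence of further structure.

We do not settle the critical case $q=q_c$, or whether the splitting is permanent for $0<p\le1$. We also leave open whether, above $q_c$, the sampling noise of $G(n,q)$ alone triggers a splitting from exactly constant weights.

# Supplementary Materials

## A Theoretical Foundation

Fix $q\in(0,1)$ and a small $\eta>0$, and let $n$ be large in terms of $\eta$. Implied constants may depend on $\alpha,p,\varepsilon,q$. Unless stated otherwise, they do not depend on $\eta$, $n$ or time. We treat two cases together, assuming $\delta,\zeta\le\eta$ in both.

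- **Case I.** $G$ is as in Theorem 4.2. There is one block $V_1=V$, with $q_{11}=q$, and $\zeta=\delta+\sqrt{\log n/n}$. All edges are inner.
- **Case II.** $G\sim CL(n,q,\delta)$, with blocks $V_1,V_2$, and $\zeta=\sqrt{\log n/n}$.

### A.1 Pseudorandomness

Chernoff bounds give the following with high probability.

**(P1)** For all distinct $x\in V_i$, $y\in V_j$ and every $k$,
$$|N_x\cap V_k|=(q_{ik}+O(\zeta))|V_k|,\qquad |N_x\cap N_y\cap V_k|=(q_{ik}q_{jk}+O(\zeta))|V_k| .$$

**(P2)** Any two disjoint sets of at least $C\zeta n$ nodes are joined by an edge.

In Case I these hold for all permitted $G$ at once. For (P2), this is because $G_0$ has density at least $q/2$ between any two disjoint sets of size at least $C\log n$.

We use (P2) through *greedy transport*. Consider two measures of equal mass, with disjoint supports and atoms of size $O(1/n)$. One can be moved to the other along single edges, apart from a mass $O(\zeta)$. Indeed, after a maximal partial plan, no edge joins the supports of the two remainders.

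For every $\phi:V\to[-1,1]$ we also have
$$\frac1n\sum_v\Big|\frac1n\sum_z(\mathbf 1_{z\in N_v}-q)\phi(z)\Big|=O(\sqrt\eta). \tag{2}$$
To see this, apply Cauchy–Schwarz and expand the square. By (P1), the average over $v$ of $(\mathbf 1_{z\in N_v}-q)(\mathbf 1_{z'\in N_v}-q)$ is $O(\eta)$ for $z\ne z'$.

### A.2 Optimal matchings for all costs

Let $g\ge0$ be a function on unordered pairs of nodes. For $S,S'\subset V$, let $qn\,\Phi_g(S,S')$ be the largest $g$-weight of a matching between $S\setminus S'$ and $S'\setminus S$. Put $M_g(x,y)=\Phi_g(N_x,N_y)$.

**Lemma A.1.** *With high probability, the following hold for all $g$ with values in $[0,1]$.*

*(a) There are a number $\mathsf m$ and a set $X$ of at most $\eta n$ nodes such that $M_g(x,y)=\mathsf m+O(\eta)$ for all distinct $x,y\notin X$.*

*(b) For every $x$ there is a number $\mathsf m_x$ such that $M_g(x,y)=\mathsf m_x+O(\eta)$ for all but $\eta n$ nodes $y$.*

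*Proof.* Adding or removing one element of $S$ or $S'$ changes $\Phi_g$ by at most $1/(qn)$. In both cases $G$ differs from a copy of $G(n,q)$ in $O(\eta n)$ edges at each node, using the natural coupling in Case II. So we may assume $G=G(n,q)$.

We use the matching cover theorem [14, 15]:

> For each $\eta'>0$ and all large $n$, every graph on $n$ nodes has a subgraph with at most $\eta'n^2$ edges that preserves the maximum matching size between any two disjoint sets, up to an additive $\eta'n$.

Round $g$ down to multiples of $\eta$. Replace each of the at most $1/\eta$ nonzero level sets by such a subgraph, with $\eta'\le\eta^2$. Call the resulting function $g'$. The edges of a matching that lie in one level can be replaced by a matching of the subgraph between the same two sets of endpoints, losing at most $\eta^2n$ edges. Hence $|\Phi_g-\Phi_{g'}|=O(\eta)$ everywhere. Since $\eta'$ can be arbitrarily small, it suffices to treat a deterministic family of $e^{o(n^2)}$ functions $g'$.

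Fix $g'$ and $k=\lfloor\eta n/2\rfloor$ disjoint pairs of nodes, with union $Y$. For each $v\in Y$, replace $N_v\cap Y$ by an independent $q$-random subset of $Y$. This changes the $k$ values of $\Phi_{g'}$ by $O(\eta)$, and makes the $2k$ neighborhoods independent $q$-random subsets of $V$. Let $\mathsf m$ be the common mean of the modified values. By the bounded differences inequality, all $k$ of them deviate from $\mathsf m$ by more than $\eta$ with probability at most $(2e^{-q^2\eta^2n})^k$.

This survives a union bound over $g'$ and the at most $n^{2k}$ choices of pairs. So, for a suitable $C$, a maximal family of disjoint pairs with $|M_{g'}-\mathsf m|>C\eta$ has fewer than $k$ members. Its union is the set $X$ in (a).

For (b), take $Y=\{x,y_1,\dots,y_k\}$, condition on $N_x$, and modify only the sets $N_{y_l}$. The same argument applies, with $\mathsf m_x$ the mean of $\Phi_{g'}(N_x,S')$ over a $q$-random set $S'$. ∎

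### A.3 The transport cost of an edge

A *block weight* $\bar w$ takes a value $a_k>0$ on pairs within $V_k$ and a value $b$ on cross pairs. Define
$$H=b-\frac{a_1+a_2}2,\qquad P_{ik}=\frac{q_{ik}\gamma(\bar w_{ik})}{\sum_l q_{il}\gamma(\bar w_{il})},\qquad \theta=P_{11}-P_{21}.$$
In Case I, put $H=\theta=0$. If $H\ge0$, then $\bar w$ satisfies the triangle inequality on $V$. For a signed measure $\omega$ of total mass zero, let
$$T(\omega)=\sum_k\frac{a_k}2\|\omega\|_{\ell^1(V_k)}+H|\omega(V_1)| .$$
A plan $\pi$ from $\omega^+$ to $\omega^-$ has $\bar w$-cost exactly
$$T(\omega)+2HJ(\pi), \tag{3}$$
where $J(\pi)$ is the smaller of the masses sent from $V_1$ to $V_2$ and from $V_2$ to $V_1$. In Case I, $J=0$.

**Lemma A.2.** *Let $\bar w$ take values in a fixed compact subset of $(0,\infty)$, with $H,\theta\ge0$. Let $w$ be a metric with $|w-\bar w|\le\Delta$ on edges. For an edge $xy$ with $x\in V_i$ and $y\in V_j$,*
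$$W(m_x,m_y)=\alpha\bar w_{ij}+\beta R_{ij}+O(\Delta+\zeta),$$
*where the constant depends on the compact set, and*
$$R_{ij}=\sum_k\frac{a_k}2\Big[P_{ik}(1-q_{jk})+P_{jk}(1-q_{ik})+|P_{ik}q_{jk}-P_{jk}q_{ik}|\Big]+H|P_{i1}-P_{j1}| .$$

*Proof.* Let $\omega=\nu_x-\nu_y$. The diameter is bounded by (P1). So, at a cost $O(1/n)$, we may alter $\omega$ to vanish at $x$ and $y$. If $x\in V_1$ and $y\in V_2$, then $\omega(V_1)=\theta+O(\Delta+\zeta)$ with $\theta\ge0$. Thus, for either type of edge,
$$T(m_x-m_y)=\alpha\bar w_{ij}+\beta T(\omega)+O(H\Delta+\zeta). \tag{4}$$

Since $d\ge(1-O(\Delta))\bar w$ on all pairs, (3) and (4) give $W\ge\alpha\bar w_{ij}+\beta T(\omega)-O(\Delta+\zeta)$. For the matching upper bound, send the mass $\alpha$ along $xy$. Move $\omega^+$ to $\omega^-$ by greedy transport, first within each block and then between blocks.

Finally, let $\bar\nu_x$ be the walk defined by $\bar w$, and put $\bar\omega=\bar\nu_x-\bar\nu_y$. Then $\|\omega-\bar\omega\|_1=O(\Delta+1/n)$. On $N_x\cap V_k$ we have $\bar\nu_x=(P_{ik}+O(\zeta))/(q_{ik}|V_k|)$. Counting private and common neighbors with (P1) gives $T(\bar\omega)=R_{ij}+O(\zeta)$. ∎

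We next identify the term of order $\Delta$. Given a metric $w$, let $\bar w$ consist of its means over the edges of each block type. Put $f=w-\bar w$ and $\Delta=\operatorname{osc}f$. Call $w$ *admissible* if $|\bar w-1|\le\eta$ and $\Delta\le\eta$, and, in Case II, also $\Delta\le H$ and $\theta\ge0$.

**Lemma A.3.** *Let $w$ be admissible. Put $g=\max f-f$ on inner edges and $g=0$ on all other pairs. There are numbers $C_{ij}$ such that, for every edge $xy$ with $x\in V_i$ and $y\in V_j$,*
$$W(m_x,m_y)=C_{ij}+\alpha f_{xy}+\frac\beta2\|\nu_x-\nu_y\|_1-\beta M_g(x,y)+O(\eta\Delta+\zeta).$$

*Proof.* Let $w^*=\bar w+\max f$. This is a block weight with the same $H$; denote its functional by $T^*$. Relative to $w^*$, each edge offers a discount $\max f-f\in[0,\Delta]$. Each nonadjacent pair has $d\ge w^*+1/2$.

Keep $\omega$ as above. In $\ell^1$, the measures $\omega^+$ and $\omega^-$ are within $O(\eta)$ of the measures with mass $1/(qn)$ at each node of $N_x\setminus N_y$ and $N_y\setminus N_x$, respectively. The maximum of $\sum\pi g$ over partial plans is $\Delta$-Lipschitz in each marginal. For these uniform marginals it is attained at a matching. Its value for $\omega^\pm$ is therefore $M_g+O(\eta\Delta)$.

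Send the mass $\alpha$ along $xy$, use a maximizing partial plan on inner edges, and complete it greedily. This gives
$$W\le\alpha w_{xy}+\beta T^*(\omega)-\beta M_g+O(\eta\Delta+\zeta). \tag{5}$$

For the reverse inequality, let $\pi$ be any plan from $\alpha\mathbf 1_x+\beta\omega^+$ to $\alpha\mathbf 1_y+\beta\omega^-$. Let $\pi_0$ be its mass on nonadjacent pairs, and put $\alpha'=\alpha-\pi(x,y)$. Since $\omega^-(N_x)=O(\eta)$, we have $\alpha'\le\pi_0+O(\eta)$. Apart from the pair $(x,y)$ itself:

- the mass that leaves $x$ or enters $y$ is $2\alpha'$;
- the mass on cross pairs is at most $\alpha'+2J(\pi)+O(\eta)$, because the total cross mass is $|(m_x-m_y)(V_1)|+2J(\pi)$.

The total discount is thus at most
$$\alpha(w^*_{xy}-w_{xy})+\beta M_g+\Delta\big(3\pi_0+2J(\pi)\big)+O(\eta\Delta).$$
By (3), the cost before discounts is at least $T^*(m_x-m_y)+2HJ(\pi)+\pi_0/2$. We have $\Delta J\le HJ$ and $3\Delta\le1/2$. Applying (4) to $T^*$, with $H\le2\eta$, shows that equality holds in (5).

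The functional $T^*-\frac12\|\cdot\|_1$ is $O(\eta)$-Lipschitz. Its values at $\omega$ and $\bar\omega$ therefore differ by $O(\eta\Delta+\zeta)$. Up to $O(\zeta)$, its value at $\bar\omega$ depends only on $i$ and $j$. ∎

## B Growth of Fluctuations

Let $\vartheta_0$ be the spectral radius of $\begin{pmatrix}0&\rho\\1-\rho&\rho\end{pmatrix}$. Since $0\le\rho<1$ and the characteristic polynomial equals $(1-\rho)^2$ at $1$, we have $\vartheta_0<1$.

**Proposition B.1.** *Let $\Lambda>\max(\mu,\vartheta_0)$. There is a constant $C_\Lambda$ such that the following holds for all sufficiently small $\eta$. If $w^{(0)},\dots,w^{(t-1)}$ are admissible, then*
$$\Delta_t\le C_\Lambda\Big(\Lambda^t\Delta_0+\zeta\sum_{j<t}\Lambda^j\Big).$$

*Proof.* Consider one iteration from an admissible metric, and mark the new quantities with primes.

**The equation for $f'$.** For $z\in N_x$, let $f_x(z)$ be $f_{xz}$ minus its mean over $N_x$. Put $f_x=0$ outside $N_x$. Expanding $\gamma$ gives, for $x\in V_i$ and $z\in N_x$,
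$$qn\,\nu_x(z)=\xi_i(z)-pf_x(z)+O(\eta\Delta+\zeta),$$
where $\xi_i$ is constant on each block. For any distinct $x\in V_i$ and $y\in V_j$, define
$$k_{xy}=|\xi_i-\xi_j-pf_x+pf_y|-|\xi_i-\xi_j|,$$
$$K_{xy}=\frac1{q^2n}\sum_{z\in N_x\cap N_y}k_{xy}(z),\qquad Q_{xy}=\frac1n\sum_{z\in N_y}f_x(z).$$
Sum separately over private and common neighbors, using $\sum f_x=0$. Up to a constant depending on $i,j$ and an error $O(\eta\Delta+\zeta)$, this gives
$$\|\nu_x-\nu_y\|_1=qK_{xy}+\frac pq(Q_{xy}+Q_{yx}).$$

By Lemma A.2, $\hat w=\lambda+O(\eta)$ on every edge. So all edges remain shortest paths, and normalization divides by $\lambda+O(\eta)$. Lemma A.3 now yields
$$f'_{xy}=\rho f_{xy}+\frac\tau\lambda\Big[\frac q2K_{xy}+\frac p{2q}(Q_{xy}+Q_{yx})-\big(M_g(x,y)-\mathsf m\big)\Big]+\Gamma_{ij}+O(\eta\Delta+\zeta). \tag{6}$$
Here $\mathsf m$ comes from Lemma A.1(a), rescaled by $\Delta$, and the $\Gamma_{ij}$ are constants.

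**Five measures of size.** The *deviation* of a function on a finite set will mean its mean absolute difference from its mean. This is a seminorm. By Cauchy–Schwarz, it is at most the supremum norm. Besides $\Delta$, we track four quantities, each of which is $O(\Delta)$:

- $D$, the average of $D_{xx'}$ over distinct $x,x'$ in the same block, where $D_{xx'}$ is the deviation of $z\mapsto f_{xz}-f_{x'z}$ on $N_x\cap N_{x'}$;
- $F$, the mean of $|f|$ over all edges;
- $\sigma=\max_x\sigma_x$, where $\sigma_x$ is the deviation of $z\mapsto f_{xz}$ on $N_x$;
- $\Delta^\circ$, the least oscillation of $f$ obtainable by deleting at most $\eta n$ nodes.

Put $\mathcal E=\sqrt\eta\,\Delta+\zeta$. We have $K_{xy}=O(\sigma_x+\sigma_y)$ and $Q_{xy}=O(\sigma_x)$, and the average of $\sigma_x$ is $O(F)$. Both $f$ and $f'$ have mean zero on each block type. Averaging (6) therefore gives $\Gamma_{ij}=O(F+\mathcal E)$. Also, by (2), for every fixed $x$ the average of $|Q_{xy}|$ over $y$ is $O(\mathcal E)$.

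We claim that
$$\begin{aligned}
D'&\le\mu D+O(\mathcal E),\\
F'&\le\rho F+O(D+\mathcal E),\\
\sigma'&\le\mu\sigma+O(F+\mathcal E),\\
(\Delta^\circ)'&\le\rho\Delta+O(F+\sigma+\mathcal E),\\
\Delta'&\le\rho\Delta+(1-\rho)\Delta^\circ+O(F+\sigma+\mathcal E).
\end{aligned}\tag{7}$$

*The bound for $D'$.* Consider triples $(x,x',y)$ with $x,x'$ in the same block. Write $\approx$ for equality up to an error whose mean absolute value over these triples is $O(\mathcal E)$. The bound on $Q$ shows that the mean of $f_x-f_{x'}$ on $N_x\cap N_{x'}$ is $\approx0$. Let $I=N_x\cap N_{x'}\cap N_y$. Applying (2) with $v=x'$, $v=x$ and $v=y$, respectively, gives
$$K_{xy}\approx\frac{\sum_Ik_{xy}}{q^3n},\qquad K_{x'y}\approx\frac{\sum_Ik_{x'y}}{q^3n},\qquad D_{xx'}\approx\frac{\sum_I|f_x-f_{x'}|}{q^3n}.$$
Since $|k_{xy}-k_{x'y}|\le p|f_x-f_{x'}|$, there are functions $\psi_{xx'}$ with
$$K_{xy}-K_{x'y}\approx\psi_{xx'}(y),\qquad |\psi_{xx'}|\le pD_{xx'}. \tag{8}$$
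Subtract two instances of (6). The constants $\Gamma_{ij}$ cancel, and the terms $Q$ and $M_g-\mathsf m$ are $\approx0$. So, for $y\in N_x\cap N_{x'}$,
$$f'_{xy}-f'_{x'y}\approx\rho(f_{xy}-f_{x'y})+\frac{\tau q}{2\lambda}\psi_{xx'}(y).$$
Take the deviation in $y$ and average over $x,x'$. The coefficient of $D$ is $\rho+\tau pq/(2\lambda)=\mu$.

*The bound for $F'$.* The function $K$ is symmetric, so (8) applies in both variables. Hence $K$ is within $O(D+\mathcal E)$, in mean, of a function of the block type. By (6), the same is true of $f'-\rho f$. This difference has mean zero on each block type, so its mean absolute value is $O(D+\mathcal E)$.

*The bound for $\sigma'$.* Fix $x$. Then
$$|K_{xy}|\le\frac p{q^2n}\sum_{z\in N_y}|f_x(z)|+O(\sigma_y).$$
By (2), the first term equals $p\sigma_x$ up to an error whose mean absolute value over $y$ is $O(\mathcal E)$. Use Lemma A.1(b) for $M_g$, and $Q_{yx}=O(\sigma_y)$. Then (6) expresses $y\mapsto f'_{xy}-\rho f_{xy}$ as the sum of a constant, a function bounded by $\tau pq\sigma_x/(2\lambda)$, and a remainder of mean absolute value $O(F+\mathcal E)$. Take deviations.

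*The bound for $(\Delta^\circ)'$.* Delete the set $X$ of Lemma A.1(a) and apply (6).

*The bound for $\Delta'$.* Delete a set that realizes $\Delta^\circ$. On the remaining inner edges, $g$ lies in an interval $[g_0,g_0+\Delta^\circ]$ with $0\le g_0\le\Delta$. By (P1), the sets $N_x\setminus N_y$ and $N_y\setminus N_x$ each retain $(q(1-q)+O(\eta))|V_k|$ nodes of $V_k$. By (P2), all but $O(\eta n)$ of these can be matched along inner edges. Hence, for every edge $xy$,
$$(1-q)g_0-O(\eta\Delta)\le M_g(x,y)\le(1-q)(g_0+\Delta^\circ)+O(\eta\Delta).$$
Now apply (6), noting that $\tau(1-q)/\lambda=1-\rho$. This proves (7).

**Iteration.** For $\mathbf v=(D,F,\sigma,\Delta^\circ,\Delta)$, the inequalities (7) give
$$\mathbf v'\le(\mathsf A+C\sqrt\eta\,\mathbf 1\mathbf 1^{\mathsf T})\mathbf v+C\zeta\mathbf 1.$$
The matrix $\mathsf A$ is nonnegative, independent of $\eta$ and block triangular. Its spectral radius is $\max(\mu,\vartheta_0)$. For small $\eta$ the perturbed matrix has spectral radius below $\Lambda$, so its $t$-th power is $O(\Lambda^t)$. Decreasing $\eta$ further only decreases its entries. The proposition follows. ∎

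## C Proof of Theorem 4.1

**Part 1.** Call the two sets $V_1,V_2$. By symmetry, every iterate is a block weight $(a_1,a_2,b)$. Suppose $a_1,a_2<b$, and put
$$Z_1=(n_1-1)\gamma(a_1)+n_2\gamma(b),\qquad Z_2=(n_2-1)\gamma(a_2)+n_1\gamma(b).$$
For $x,y\in V_1$ we have $m_x-m_y=(\alpha-\beta\gamma(a_1)/Z_1)(\mathbf 1_x-\mathbf 1_y)$, with a positive coefficient. Before normalization, $a_1$ is therefore multiplied by
$$\lambda_1=1-\tau-\tau\gamma(a_1)/Z_1\in(0,1).$$
For $x\in V_1$ and $y\in V_2$, a mass of at least $m_x(V_1)-m_y(V_1)$ must cross. So $b$ is multiplied by at least
$$\lambda_1+\tau n_1\Big(\frac{\gamma(a_1)}{Z_1}-\frac{\gamma(b)}{Z_2}\Big). \tag{9}$$
Since $\gamma(a_1)/Z_1>1/(n-1)>\gamma(b)/Z_2$, the ratio $a_1/b$ decreases. So does $a_2/b$, and all edges remain shortest paths.

By induction $a_i/b\le1/(1+h)$. Since $b\ge1$, this gives $b^p-a_i^p\ge1-(1+h)^{-p}$ at all times. The bracket in (9) is thus bounded below by a positive constant, and both ratios tend to $0$ geometrically. Normalization then forces $b\to L$.

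**Part 2.** Take any metric whose largest inner weight $s$ is small. Constants here may depend on $n$. By the triangle inequality, all cross weights are $L+O(s)$. Put $\gamma_0=e^{-L^2}$, and evaluate $Z_1,Z_2,\lambda_1$ at $(0,0,L)$. As in (9), the normalizing constant is at least
$$\lambda_1+\tau\,\frac{n_1(1-\gamma_0)(n_2-1+n_2\gamma_0)}{Z_1Z_2}-O(s). \tag{10}$$

For $x,y\in V_1$, write $m_x-m_y=(\alpha-\beta/Z_1)(\mathbf 1_x-\mathbf 1_y)+\omega$, where $\|\omega\|_1=O(s)$. We have $|w_{xz}-w_{yz}|\le s$, and $\gamma=1+O(s^2)$ on inner edges. Hence
$$|\omega(V_2)|\le\beta\,\frac{(n_1-1)n_2\gamma_0}{Z_1^2}\,2Ls+O(s^2).$$
Moving $\omega$ costs $L|\omega(V_2)|+O(s^2)$, so
$$\hat w_{xy}\le\Big(\lambda_1+\tau\,\frac{2L^2(n_1-1)n_2\gamma_0}{Z_1^2}\Big)s+O(s^2). \tag{11}$$

Since $n_1-1\le Z_1$, the coefficient in (11) is smaller than the main term of (10) provided that
$$2L^2\gamma_0\Big(\frac{n_2-1}{n_1}+\gamma_0\Big)<(1-\gamma_0)\Big(1-\frac1{n_2}+\gamma_0\Big).$$
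The right side is at least $1/2$. For $n=4$ we have $L=3/2$, and the left side is below $0.29$. For $n\ge5$ we have $L\ge5/3$ and $(n_2-1)/n_1\le2L-2$. The left side is then at most $2L^2e^{-L^2}(2L-2+e^{-L^2})$. This function decreases for $L\ge5/3$ and is below $0.49$ at $L=5/3$.

The same argument applies in $V_2$. So once $s$ is small enough, it contracts geometrically. One iteration is a continuous map, and therefore the basin is open. ∎

## D Proof of Theorem 4.2

We are in Case I, where $\bar w=1$ and $\Delta=\operatorname{osc}w$. Since $q<q_c$, we have $\mu<1$. Choose $\Lambda$ between $\max(\mu,\vartheta_0)$ and $1$, and fix $\eta$ as in Proposition B.1. While the earlier iterates are admissible,
$$\Delta_t\le C_\Lambda\Big(\Lambda^t\Delta_0+\frac\zeta{1-\Lambda}\Big).$$
For small $\eta_0$ and large $n$, the right side is at most $\eta$. By induction, every iterate is admissible. The high-probability events used concern only $G_0$, so the bound holds for all $G$ and $w^{(0)}$ simultaneously. ∎

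## E Proof of Theorem 4.3

We are in Case II, with $p>0$ and $\mu>1$.

### Step 1. Escape from the constant metric

Let $w$ be admissible, and put $U=a_2-a_1$. The log-odds of $P_{11}$ and $P_{21}$ differ by $2b^p-a_1^p-a_2^p$, so
$$\theta=\big(\tfrac p2+O(\eta)\big)H+O(U^2). \tag{12}$$
This estimate needs only $|\bar w-1|\le\eta$.

Put $Y_k=P_{1k}r_2-P_{2k}r_1$. The formula in Lemma A.2 gives
$$R_{22}-R_{11}=(1-q)\theta U+O(\delta),$$
$$R_{12}-\frac{R_{11}+R_{22}}2=\sum_k\frac{a_k}2\Big[(P_{1k}-P_{2k})(q_{1k}-q_{2k})+qr_k|Y_k|\Big]+H\theta .$$
The first product in the bracket is $O(\theta\delta)$. Moreover,
$$Y_1+Y_2=-2\delta,\qquad P_{22}Y_1-P_{21}Y_2=r_2\theta,\qquad P_{2k}=\tfrac12+O(\eta).$$
Hence $|Y_1|+|Y_2|\ge(2-O(\eta))\max(\delta,\theta)$. After normalization,
$$|U'|\le(\rho+O(\eta))|U|+O(\delta+\Delta+\zeta), \tag{13}$$
$$H'\ge(1-O(\eta))\Big(\rho H+\frac{\tau q}\lambda\max(\delta,\theta)\Big)-O(\Delta+\zeta). \tag{14}$$

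Choose $1<\mu_-<\mu<\Lambda$ with $\Lambda\le\mu_-^{1+c}$. The initial metric is admissible, with $\Delta_0=U_0=0$ and $H_0=(1+o(1))h$. Since $\zeta=o(\delta+h)$, (12)–(14) give $H_1\ge c_1(\delta+h)$ and $|U_1|=O(H_1)$, where $c_1>0$ does not depend on $\eta$.

Take $C_1$ large and then $\eta$ small. Let $t_1$ be the first time at which $\max|\bar w-1|>\eta$. We prove by induction that, for $1\le t<t_1$, the metric $w^{(t)}$ is admissible and
$$H_t\ge c_1(\delta+h)\mu_-^{t-1},\qquad |U_t|\le C_1H_t. \tag{15}$$

Suppose that (15) holds at time $t$ and that the earlier iterates are admissible. Since $H_t\le2\eta$, we have $\mu_-^{t-1}\le\sqrt n$. Proposition B.1 gives $\Delta_t=O(\zeta\Lambda^t)$, and therefore
$$\frac{\Delta_t+\zeta}{H_t}=O\Big(\frac{\zeta\,n^{c/2}}{\delta+h}\Big)=o(1). \tag{16}$$
Also $U_t^2\le2\eta C_1H_t$, so (12) gives $\theta=(p/2+O(\eta))H_t>0$. Thus $w^{(t)}$ is admissible. Now (14) yields
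$$H_{t+1}\ge(\mu-O(\eta)-o(1))H_t\ge\mu_-H_t.$$
Since $\rho<1$ and $\delta\le H_t/c_1$, (13) yields $|U_{t+1}|\le C_1H_t\le C_1H_{t+1}$. This closes the induction.

It follows that $t_1=O(\log n)$. At time $t_1$, Proposition B.1 and the estimates behind (16) give $\Delta=o(1)$. Summing (13) gives $U=o(1)$. The preceding iterate was admissible, so $|\bar w-1|=O(\eta)$. A fraction $1/2+o(1)$ of the edges are cross edges. Thus, uniformly up to $o(1)$, the inner weights equal $1-u$ and the cross weights equal $1+u$, for some $u\in[\eta/2,1/2]$.

### Step 2. Growth of the contrast

From now on $\eta$ is fixed. Suppose the weights are $a=1-u$ and $b=1+u$ up to $o(1)$, with $u$ in a compact subset of $(0,1)$. Since $\delta\to0$, the quantities in Lemma A.2 are, up to $o(1)$,
$$\theta=\tanh\varphi,\qquad R_{11}=R_{22}=(1-q)a,\qquad R_{12}=(1-q+q\theta)a+\theta(b-a),$$
where $\varphi=(b^p-a^p)/2$. The new weights are within $o(1)$ of a block weight that satisfies the triangle inequality. Passing to shortest paths therefore changes them by $o(1)$. So the contrast $\Psi=2u/(1-u)$ obeys (1) up to $o(1)$.

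The bracket in (1) is positive exactly when
$$\theta>\frac{2(1-q)u}{q+(2-q)u}.$$
The right side decreases in $q$, and equals $pu/(1+u+pu)$ at $q=q_c$. We also have
$$\varphi=\frac p2\int_{-u}^u(1+v)^{p-1}\,dv\ge\frac{pu}{1+u}.$$
For $p\le1$ this follows from Jensen's inequality. For $p\ge1$, first bound the integrand below by $(1+v)^p/(1+u)$ and then apply Jensen's inequality. Hence
$$\tanh\varphi>\frac\varphi{1+\varphi}\ge\frac{pu}{1+u+pu}.$$

The map (1) is thus continuous and satisfies $\Psi'>\Psi$ on $(0,\infty)$. By compactness, the contrast exceeds any given bound after a number of further iterations that is bounded independently of $n$. The errors remain $o(1)$ during these iterations. This proves part 1.

### Step 3. The splitting persists

Let $p>1$, and put $B=2^p$ and $\theta_*=\tanh(B/2)$. Let $s$ be the largest inner weight, and suppose $s\le s_0$. In this step, $o(1)$ denotes a quantity that is arbitrarily small when $s_0$ is small and $n$ is large.

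By (P1), each block has diameter at most $2s$. All cross distances are therefore $2+o(1)$. Up to factors $1+o(1)$, the measure $\nu_x$ is uniform on each set $N_x\cap V_k$ and gives mass $1/(1+e^B)$ to the block not containing $x$.

For a cross edge, a mass of at least $\alpha+\beta\theta_*-o(1)$ must change blocks. Every path between the blocks contains a cross edge. So the normalizing constant is at least
$$1-\tau+\tau\theta_*-o(1). \tag{17}$$

Now let $xy$ be an inner edge, say in $V_1$, and put $Z_x^k=\sum_{z\in N_x\cap V_k}\gamma(w_{xz})$. Since $p>1$,
$$|\log(Z_x^1/Z_y^1)|\le s^p+O(\zeta)=o(1)s+O(\zeta).$$
In $V_2$, pair each common neighbor of $x$ and $y$ with itself. By (P1) and (P2), all but $O(\zeta n)$ of the private neighbors can be paired along inner edges. For a pair $(z,z')$, the difference $|w_{xz}-w_{yz'}|$ is at most $s$ in the first case and $2s$ in the second. The two cases occur in proportions $q+o(1)$ and $1-q+o(1)$. Hence
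$$|\log(Z_x^2/Z_y^2)|\le\big((2-q)p2^{p-1}+o(1)\big)s+O(\zeta).$$
The derivative of $\nu_x(V_2)$ with respect to $\log(Z_x^2/Z_x^1)$ is at most $\nu_x(V_2)$. Therefore
$$|\nu_x(V_2)-\nu_y(V_2)|\le\Big(\frac{(2-q)p2^{p-1}}{1+e^B}+o(1)\Big)s+O(\zeta).$$
This much mass changes blocks, at cost $2+o(1)$ per unit. The rest of $(\nu_x-\nu_y)^+$ has mass at most $1-q+o(1)$, and we move it greedily along inner edges. Thus
$$\hat w_{xy}\le(1-\tau+\tau\chi+o(1))s+O(\zeta),\qquad \chi=1-q+\frac{(2-q)pB}{1+e^B}. \tag{18}$$

We claim that $\chi<\theta_*=1-2/(1+e^B)$. Since $\chi$ decreases in $q$, it suffices to check this at $q=q_c$, where it reads $(p+1)(1+pB)<e^B$. Write $B=2+v$ with $v>0$. Concavity gives $p=\log_2B\le1+\frac34v$, so
$$(p+1)(1+pB)\le6+\tfrac{29}4v+\tfrac{27}8v^2+\tfrac9{16}v^3<7.3\,e^v<e^B .$$

For small $s_0$, (17) and (18) now give $s'\le\vartheta s+O(\zeta)$ with a constant $\vartheta<1$. So the region $s\le s_0$ is invariant for large $n$, and part 1 shows that the flow enters it. After $O(\log n)$ more iterations we have $s=O(\zeta)$, and this holds from then on. Normalization gives cross weights $2+o(1)$ as $n\to\infty$. This proves part 2. ∎
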